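# Batch Normalization on Non-Identical Data with Near-Optimal Sample Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

When the loss is an average over examples, distributed SGD reaches a linear speedup with $O(\sqrt T)$ communications whether or not the workers hold identical data. Batch normalization falls outside this theory. It couples the examples of a batch, so no worker can sample the pooled objective alone. We determine the worst-case cost of such coupling, up to logarithmic factors.

For a non-convex $L$-smooth objective with initial gap $\Delta$, batch size $b$ and gradient variance $\sigma^2$, the number of samples that must pass between workers to find an $\epsilon$-stationary point is $\tilde\Theta(b\sigma L\Delta/\epsilon^3)$. For $N$ workers with $T$ gradient evaluations each, this is $\tilde\Theta((NT)^{3/4})$, against zero for identical data. If batch gradients are also mean-square $\bar L$-Lipschitz, the answer is $\tilde\Theta(b\min\{\sigma L\Delta/\epsilon^3,\bar L\Delta/\epsilon^2\})$.

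Our algorithm attains these bounds with $O(L\Delta/\epsilon^2)$ rounds and a linear speedup. The lower bound holds in high dimension for every randomized algorithm with polynomially many gradient evaluations, even if shared samples are reused and all other communication is free. It also gives a lower bound on the bits needed to train networks with one batch normalization layer.

## 1 Introduction

Large models are trained on many workers, and the time saved by parallel computation is easily lost to communication. A central goal is therefore a *linear iteration speedup* with little communication: $N$ workers that compute $T$ stochastic gradients each should match one machine that computes $NT$.

For non-convex objectives, early analyses of Local SGD needed $O(T^{3/4}N^{3/4})$ rounds in the *non-identical case*, where workers sample from different distributions. In the *identical case* they needed only $O(T^{1/2}N^{3/2})$. Liang et al. (2019) closed this gap with VRL-SGD, and SCAFFOLD (Karimireddy et al., 2020) attains $O(\sqrt{NT})$ in both cases. These results suggest that heterogeneity costs no communication. However, they need the objective to be an average of local objectives. Liang et al. note that batch normalization (BN; Ioffe and Szegedy, 2015) causes difficulties on non-identical data, and leave it as future work.

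With BN, the loss of an example depends on the rest of its batch. The same is true of contrastive and ranking losses. A worker that holds two classes never sees a batch that resembles the pooled data, so the average of the local objectives is the wrong function. The direct remedy is to form every batch across workers, by moving samples or their statistics. The traffic is then proportional to the whole computation.

In this paper, we ask how much of this traffic is necessary. Our contributions are the following.

- We propose Pool-Corrected SGD (PC-SGD), which applies to any loss that couples a batch. It has a linear speedup with $O(\sqrt{NT})$ rounds, and only $O((NT)^{3/4})$ of its samples leave their owners.
- We prove that the exponent $3/4$ is optimal. For batch-coupled losses, the identical and non-identical cases are therefore separated for all algorithms. In the worst case, exchanging BN statistics or any other messages does not remove the separation.
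- We also find the optimal exchange under mean-square smoothness. It drops to a polylogarithmic number of batches per round on average.

## 2 Related Work

FedTAN (Wang et al., 2023) synchronizes BN statistics and their gradients layer by layer. BN-SCAFFOLD (Quintana et al., 2024) corrects the statistics with control variates, and its analysis treats the network as a function of full-data statistics. We study the objective that BN training minimizes at a fixed batch size. For pairwise losses of prediction scores, FeDXL (Guo et al., 2023) has a linear speedup and exchanges a number of scores proportional to the number of iterations. Zhao et al. (2018) and Haddadpour et al. (2019) share data to reduce the heterogeneity of ordinary losses. Table 1 compares the costs.

**Table 1.** Cost of an $\epsilon$-stationary point, with $N$, $b$ and the problem constants fixed. Here $\bar L=\infty$ means that mean-square smoothness is not assumed.

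| Method | Loss | Data | Rounds | Exchange besides model-sized vectors |
|---|---|---|---|---|
| VRL-SGD, SCAFFOLD | per example | non-identical | $O(\epsilon^{-2})$ | none |
| Mini-batch SGD | coupled | identical | $O(\epsilon^{-2})$ | none |
| Mini-batch SGD on pooled batches | coupled | non-identical | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ samples |
| FeDXL1 | pairwise in scores | non-identical | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ scores |
| This paper, $\bar L=\infty$ | coupled | non-identical | $O(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-3})$ samples |
| This paper, $\bar L<\infty$ | coupled | non-identical | $O(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ samples |

The closest work is Gopalan et al. (2025). They show that two parties can estimate one expectation $\mathbb E\,g(\xi,\eta)$ with communication proportional to $1/\epsilon$, and that this is optimal. Our estimator extends their debiasing idea to $N$ workers and $b$ arguments. We combine it with SPIDER (Fang et al., 2018), in the tree form of Arora et al. (2023).

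A lower bound for one estimate does not multiply across iterations, because one set of shared samples can serve any fixed list of points. Our main task is to show that the cost recurs. We use the chain function and random rotations of Carmon et al. (2020) and Arjevani et al. (2023), and the latter's smoothed indicator. The idea that iterates can record which samples produced them comes from work on overfitting (Hardt and Ullman, 2014; Amir et al., 2021). We know of no earlier lower bound on the data exchange needed to optimize batch-coupled losses.

## 3 Preliminary

### 3.1 Problem definition

Worker $i$ draws independent samples from $\mathcal D_i$, and $\mathcal D=\frac1N\sum_i\mathcal D_i$ is the pooled distribution. The loss $\ell(x;\boldsymbol\xi)$ is symmetric in the entries of a batch $\boldsymbol\xi=(\xi_1,\dots,\xi_b)$, with $b\ge2$. We consider

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\boldsymbol\xi\sim\mathcal D^b}\,\ell(x;\boldsymbol\xi).$$

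This is the objective of a single machine that trains on the pooled data. It equals $\frac1N\sum_i\mathbb E_{\mathcal D_i^b}\ell$ in the identical case and for per-example losses, but not in general.

Algorithms access the loss through *calls*. In a call, one worker chooses $x$ and $\boldsymbol\xi$ and receives $\ell(x;\boldsymbol\xi)$ and $\nabla\ell(x;\boldsymbol\xi)$. A sample is *shared* if it occurs in a call of a worker that has not drawn it. It counts once, however often it is used.

### 3.2 Notations

- $\|\cdot\|$ is the Euclidean or operator norm, and $\hat x$ is the output of an algorithm.
- $R$ is the number of rounds, $T$ the number of calls per worker, and $Q$ the total number of calls.
- $c$ and $C$ are positive absolute constants. A tilde hides logarithmic factors.

### 3.3 Assumptions

**Assumption 1.** With expectations over $\boldsymbol\xi\sim\mathcal D^b$, the following hold for all $x,x'$.

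1. **Lipschitz gradient:** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
2. **Bounded variance:** $\mathbb E\nabla\ell(x;\boldsymbol\xi)=\nabla f(x)$ and $\mathbb E\|\nabla\ell(x;\boldsymbol\xi)-\nabla f(x)\|^2\le\sigma^2$.
3. **Mean-square smoothness:** $\mathbb E\|\nabla\ell(x;\boldsymbol\xi)-\nabla\ell(x';\boldsymbol\xi)\|^2\le\bar L^2\|x-x'\|^2$, where $\bar L\in[L,\infty]$.

The third condition is empty when $\bar L=\infty$. All three concern the pooled problem, and the data may be split among workers in any way. For a target accuracy $\epsilon$, put

$$\rho=\min\{\sigma/\epsilon,\ \bar L/L\}.$$

## 4 Algorithm

We first describe the estimator and the algorithm, and then explain why a small pool suffices.

### 4.1 Pool-Corrected SGD

Let $g$ be a symmetric vector-valued function of a batch. The procedure $\mathrm{Pool}(g,m)$ estimates $\mathbb E_{\mathcal D^b}\,g$ as follows.

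1. For $j=1,\dots,m$, a uniformly random worker publishes a fresh sample $\zeta_j$. These samples form the *pool*.
2. Each worker repeats the following $k=\lceil4m^2/N\rceil$ times. It picks distinct random indices $j_1,\dots,j_b$, draws a fresh private sample $\xi$, and computes
$$v=b\,g(\xi,\zeta_{j_2},\dots,\zeta_{j_b})-(b-1)\,g(\zeta_{j_1},\dots,\zeta_{j_b}).\tag{1}$$
3. The workers average all $Nk$ vectors, each sending one vector.

> **Algorithm 1: PC-SGD**
>
> **Input:** $x_0=0$, step length $\gamma$, number of rounds $R$, height $h\ge0$, pool sizes $m_0,\dots,m_h$.
>
> For $r=0,\dots,R-1$:
> 1. Let the *level* $l$ be the largest integer in $[0,h]$ such that $2^l$ divides $r$.
> 2. If $l=h$, set $G_r=\mathrm{Pool}(\nabla\ell(x_r;\cdot),m_h)$.
> 3. If $l<h$, set $G_r=G_{r-2^l}+\mathrm{Pool}\big(\nabla\ell(x_r;\cdot)-\nabla\ell(x_{r-2^l};\cdot),m_l\big)$.
> 4. Set $x_{r+1}=x_r-\gamma G_r/\|G_r\|$, with no move if $G_r=0$.
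>
> **Output:** $\hat x$ uniform on $x_0,\dots,x_{R-1}$.

The pools do not depend on the iterates. Each can be published together with the preceding average, so $R+1$ communications suffice.

To understand (1), note that batches taken from the pool alone have an error of order $m^{-1/2}$. To first order, this error is a sum of $b$ equal contributions, one from each position in the batch. Replacing one position by a private sample measures one contribution, and (1) subtracts it $b$ times. Only interactions of two or more pool samples remain, and these have order $1/m$. The correction is linear in the distribution of the private sample, so it can be averaged over non-identical workers.

## 5 Theoretical Analysis

We begin with the guarantee for PC-SGD.

**Theorem 5.1.** *Let Assumption 1 hold and let $\epsilon\le\min\{\sigma,\sqrt{L\Delta},\bar L\Delta/\sigma\}$. Set*

$$\gamma=\frac{\epsilon}{2L},\quad R=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\quad h=\Big\lceil\log_2\frac{\sigma}{\epsilon\rho}\Big\rceil,\quad m_h=\Big\lceil\frac{8b\sigma}{\epsilon}\Big\rceil,\quad m_l=\big\lceil4b\rho2^l\sqrt h\big\rceil\ \ (l<h).$$

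*Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The number of shared samples and the number of calls per worker are, respectively,*

$$O\Big((1+h)^{3/2}\,\frac{b\rho L\Delta}{\epsilon^2}\Big)\qquad\text{and}\qquad O\Big(\frac{L\Delta}{\epsilon^2}+(1+h)\frac{b^2\rho\sigma L\Delta}{N\epsilon^3}\Big).$$

The proof is in Appendices A and B. Our main result is a matching lower bound. It places no limit on rounds or messages.

**Theorem 5.2.** *Let $N,b,Q\ge2$, $\bar L\in[L,\infty]$ and $\epsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. There is a dimension $d$ with the following property. For every randomized algorithm that makes at most $Q$ calls, there is an instance satisfying Assumption 1, with $\ell$ infinitely differentiable in $x$, such that with probability at least $0.9$ either $\|\nabla f(\hat x)\|>2\epsilon$ or the number of shared samples is at least*

$$\frac{c\,b\rho L\Delta}{\epsilon^2\log Q}.$$

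The proof is in Appendices C and D.

One might hope to avoid this bound by sending statistics instead of samples. Consider a *BN network* on samples in $\{0,1\}^B$. Each input channel is normalized as $z_j=(\xi_j-\text{mean})/\sqrt{\text{variance}+\varepsilon_0}$, using the batch statistics and a fixed $\varepsilon_0>0$. The loss is $\frac1b\sum_j\ell_{\rm head}(x;z_j)$, for a black-box head that is smooth in $x$.

In a *protocol*, workers draw their own samples and evaluate the head and its $x$-gradient at arbitrary $(x,z)$. They communicate by writing bits on a common blackboard, whose content determines who acts next. This includes synchronized BN.

**Theorem 5.3.** *Under the conditions of Theorem 5.2, there are $d$ and $B_0$ such that the following holds for $B\ge B_0$. Suppose that a randomized protocol makes at most $Q$ head evaluations and achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on all BN networks satisfying Assumption 1. Then in the worst case it writes at least $cB\rho L\Delta/(\epsilon^2\log Q)$ bits.*

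The proof is in Appendix E. Taking $\bar L=\infty$, so that $h=0$, and substituting $\epsilon=(NT)^{-1/4}$ gives the following corollary.

**Corollary 5.4.** *Fix $L,\Delta,\sigma,b$, let $T\ge N\ge2$, and let $NT$ be large. PC-SGD reaches accuracy $(NT)^{-1/4}$ with $O(T)$ calls per worker, $O(\sqrt{NT})$ rounds and $O((NT)^{3/4})$ shared samples. Every algorithm that guarantees this accuracy for $\bar L=\infty$, in all dimensions and with $\mathrm{poly}(NT)$ calls, shares $\Omega((NT)^{3/4}/\log(NT))$ samples in the worst case.*

**Remark 5.5 (Identical case).** If all $\mathcal D_i$ are equal, $\mathrm{Pool}$ can be replaced by an average over local batches. Nothing is shared, and the traffic does not depend on $B$. The costs in Theorems 5.2 and 5.3 are therefore due to heterogeneity.

**Remark 5.6 (Mean-square smoothness).** For fixed $\bar L<\infty$, PC-SGD shares $\tilde O(b\bar L/L)$ samples per round on average and makes $\tilde O(\epsilon^{-2}+\epsilon^{-3}/N)$ calls per worker. In both regimes, the leading power of $\epsilon$ in its computation is the optimal single-machine power (Arjevani et al., 2023).

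**Remark 5.7 (Why reuse does not help).** The hard objective is a chain of about $L\Delta/\epsilon^2$ hidden directions. Each new direction appears only in batches that mix two groups of workers, and its noise can be removed only with about $b\rho$ shared samples. Every gradient carries faint tags that name the samples behind it. A sample gives no signal at a point whose tags name it. An algorithm can postpone this effect by keeping many leave-one-out copies of its iterate, but a counting argument limits the gain to a factor $\log Q$.

**Remark 5.8 (Scope).** The lower bounds are worst-case results. The hard head is artificial, and we prove no polynomial bound on $d$ or $B_0$. The bit bound is a factor $b$ below the sample traffic of PC-SGD, apart from logarithms. The computation bound of PC-SGD has a factor $b^2$. Finally, $\sigma^2$ is the pooled variance, which unlike that of Liang et al. includes differences among workers.

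## 6 Conclusion & Future Work

We determined, up to logarithmic factors, how many samples non-identical workers must share to optimize a batch-coupled loss. Under bounded variance, a linear speedup costs $\tilde\Theta((NT)^{3/4})$ shared samples, while identical workers need none. Mean-square smoothness reduces the cost to a polylogarithmic number of batches per round. The dependence on a moderate dimension, and the necessity of the factor $b^2$ in computation, remain open.

## A Proof of the Error Bound for the Pool

**Lemma 1.** *If $g$ has variance $s^2$ under $\mathcal D^b$ and $m\ge4b$, then $\mathrm{Pool}(g,m)$ is unbiased and has mean squared error at most $2b^2s^2/m^2$.*

*Proof.* The weights in (1) sum to one, so we may assume $\mathbb Eg=0$. The pool is i.i.d. from $\mathcal D$. Averaged over workers, $\xi$ also has law $\mathcal D$, so the average of $\mathbb E\|v\|^2$ is at most $(2b-1)^2s^2$. Given the pool, the $Nk$ vectors are independent. The expected conditional variance of their average is thus at most $4b^2s^2/(Nk)\le b^2s^2/m^2$.

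For the conditional mean, use the decomposition of Hoeffding (1948):

$$g(\boldsymbol\xi)=\sum_{\emptyset\ne A\subseteq[b]}g_{|A|}(\xi_A).$$

Here each $g_j$ is symmetric and has mean zero in each argument. With $s_j^2=\mathbb E\|g_j\|^2$ we have $\sum_j\binom bjs_j^2=s^2$. Let $Z_j$ be the average of $g_j$ over all $j$-subsets of the pool. The $Z_j$ are centered and orthogonal, and $\mathbb E\|Z_j\|^2=s_j^2/\binom mj$.

Averaging over $\xi\sim\mathcal D$ removes every term that contains $\xi$. Hence the conditional mean is

$$\sum_{j=1}^b\Big[b\binom{b-1}j-(b-1)\binom bj\Big]Z_j=-\sum_{j=2}^b(j-1)\binom bjZ_j.$$

It has expectation zero. Since $\binom bj/\binom mj\le(b/m)^j$ and $b/m\le1/4$, its second moment is at most $s^2\max_{j\ge2}(j-1)^2(b/m)^j\le b^2s^2/m^2$. ∎

## B Proof of Theorem 5.1

If round $r$ has level $l<h$, then round $r-2^l$ has a higher level. So $G_r-\nabla f(x_r)$ is a sum of errors of $\mathrm{Pool}$, at most one from each level. Each error has mean zero given the earlier rounds, so the errors are orthogonal.

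By Lemma 1, level $h$ contributes at most $\epsilon^2/32$ to the mean square. If $l<h$, then $\rho=\bar L/L$, and the estimated function has standard deviation at most $\bar L2^l\gamma=2^l\rho\epsilon/2$. This level contributes at most $\epsilon^2/(32h)$. Therefore $\mathbb E\|G_r-\nabla f(x_r)\|\le\epsilon/4$.

Smoothness gives

$$f(x_{r+1})\le f(x_r)-\gamma\|\nabla f(x_r)\|+2\gamma\|G_r-\nabla f(x_r)\|+L\gamma^2/2.$$

Summing over $r$, we get $\mathbb E\|\nabla f(\hat x)\|\le\Delta/(\gamma R)+\epsilon/2+\epsilon/4\le\epsilon$.

The condition on $\epsilon$ implies $R\ge2^h$, so each level $l$ occurs $O(R/2^l)$ times. Also $2^h=\Theta(\sigma/(\epsilon\rho))$, so $m_l=O(b\rho2^l\sqrt{1+h})$ for all $l\le h$. A round of level $l$ shares at most $m_l$ samples and takes $O(1+m_l^2/N)$ calls per worker. Summing over levels gives both bounds. ∎

## C Construction of the Hard Instance

We work in normalized units, with integers $M\ge1$ and $Q\ge2$ and a noise level $\nu\ge b$.

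### C.1 The chain

For $s\in\mathbb R^M$, put $s_0=1$. Let $\mathrm{prog}_a(s)$ be the largest $t\ge1$ with $|s_t|>a$, or $0$ if there is none. The chain of Carmon et al. (2020) is

$$\phi(s)=\sum_{t=1}^M\psi(s_{t-1},s_t),\qquad\psi(a,a')=\Psi(-a)\Phi(-a')-\Psi(a)\Phi(a').$$

Here $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$, $\Psi(a)=0$ otherwise, and $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-t^2/2}dt$. The function $\psi$ is smooth and bounded, has bounded derivatives, and vanishes for $|a|\le1/2$. We use the following facts (Arjevani et al., 2023, Lemma 2):

- $\|\nabla^2\phi\|\le152$ and $\|\nabla\phi\|_\infty\le23$.
- If $|s_M|\le1$, then some $t$ has $|s_t|\le1$ and $|\partial_t\phi(s)|\ge1$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and $0$ outside $(-\frac12,\frac12)$. For a weight $p\in[0,\frac94]$ and $s,z\in\mathbb R^M$, define

$$\Theta_t(s)=\beta\Big(\sum_{j\ge t}(1-\beta(s_j))\Big),$$

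$$H_p(s,z)=\sum_{t=1}^M\big[(1-\Theta_t(s))\,\psi(s_{t-1},s_t)+p\,\Theta_t(s)\,\psi(s_{t-1},z_t)\big].$$

The function $H_p$ is affine in $p$, and $H_1(s,s)=\phi(s)$.

**Lemma 2.** *The gradient and Hessian of $H_p(s,z)-\phi(s)$ have norm at most $C$. If $r=\mathrm{prog}_{1/4}(s)$, then $\partial_{s_t}H_p=0$ for $t>r$, and $\partial_{z_t}H_p=0$ for $t>r+1$.*

*Proof.* The difference is $\sum_t\Theta_t(s)[p\psi(s_{t-1},z_t)-\psi(s_{t-1},s_t)]$. Term $t$ vanishes with all its derivatives unless $|s_{t-1}|>\frac12$ and $|s_j|<\frac12$ for all $j\ge t$. At most one $t$ qualifies.

Since $1-\beta$ is nonnegative with bounded second derivative, $\beta'^2\le C(1-\beta)$. So the sum inside $\Theta_t$ has bounded gradient wherever it is at most $\frac12$. Its Hessian is diagonal and bounded. This bounds the first two derivatives of $\Theta_t$ and proves the first claim.

If $t>r$, then $\Theta_t(s)=1$, $\beta'(s_t)=0$, and $\psi(s_t,\cdot)$ vanishes with its derivatives. This gives the second claim. ∎

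### C.2 The loss

**Samples.** The sample space consists of two disjoint sets $\mathcal A,\mathcal B$ of size $n$. The first $\lfloor N/2\rfloor$ workers sample uniformly from $\mathcal A$, and the others from $\mathcal B$. A *pair* $e$ is a set of two distinct samples. It is a *cross pair* if it meets both sets. Two draws from $\mathcal D$ form a cross pair with a probability in $[\frac49,\frac12]$. Let $p_e$ be the reciprocal of this probability for cross pairs, and $0$ otherwise.

**Coordinates.** Put $J=Q+1$. Let $\mathbb R^D$ have an orthonormal basis consisting of:

- a vector $u$;
- a vector $v_\xi$ for each sample and a vector $v_e$ for each pair;
- a *tag* $w_\alpha$ for each $\alpha=(j,\iota,e,S)$, where $j\in[J]$ is its *generation*, $\iota\in\{0,1\}$, $e$ is a pair, and $S$ is a set of at most $bQ$ samples.

For $e=\{\xi,\xi'\}$, put $V_e=\sqrt\nu(v_\xi+v_{\xi'})+\nu v_e$. Let $Y$ be the set of $y=(y_1,\dots,y_M)\in(\mathbb R^D)^M$ whose *blocks* satisfy $\|y_t\|\le2$. Write $s(y)=(\langle u,y_t\rangle)_t$ and $V_ey=(\langle V_e,y_t\rangle)_t$.

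**Reading the tags.** A tag $\alpha$ of generation $j$ is *visible* in block $t$ if $|\langle w_\alpha,y_t\rangle|>\theta_j$. Set $S_1(y)=\emptyset$. Let $S_{j+1}(y)$ be the union of $S\cup e$ over all tags $(j,\iota,e,S)$ visible in some block. If this union has more than $bQ$ elements, replace it by $\emptyset$.

To smooth this rule, fix a smooth $\varsigma:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Declare each tag visible in each block independently, with probability $\varsigma((|\langle w_\alpha,y_t\rangle|-\theta_j)/\delta_j)$. Let $\chi_{j,S}(y)$ be the probability that the rule then gives $S_j=S$. Define

$$\omega_{t,\iota,e}(y)=\sum_{j=1}^J\kappa_j\sum_S\chi_{j,S}(y)\langle w_{(j,\iota,e,S)},y_t\rangle,\qquad\Gamma_e(y)=\prod_{j=1}^J\sum_{S:\,S\cap e=\emptyset}\chi_{j,S}(y).$$

**Parameters.** Let $\eta\le\frac18$ be a small absolute constant, fixed in Lemma 3. For $j=1,\dots,J$ in order, choose $\kappa_j\in(0,1]$ so small that the $j$-th term of every $\omega_{t,\iota,e}$ has value, gradient and Hessian bounded by $\eta/(JM)$ on $Y$. Then set

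$$\tau_j=\frac{\kappa_j}{256\nu b^2Q},\qquad K_j=\Big\lceil\frac{4M}{\tau_j^2}\Big\rceil,\qquad\delta_j=\frac{\tau_j}{40JQ(K_j+1)^{Q+1}},$$

and allow any threshold $\theta_j\in[2\tau_j,3\tau_j]$.

These numbers can be chosen independently of $n$ and of the thresholds. At most $K_j$ coordinates of a point $y\in Y$ exceed $\tau_j$ in absolute value. Near $y$, the functions $\chi_{j+1,S}$ depend only on those coordinates, and at most $2^{K_j}$ of them are nonzero. Their first two derivatives are bounded in terms of $K_j$ and $\delta_j$, which is all that the choice of $\kappa_{j+1}$ needs.

**The loss.** Put

$$s^e_t=\langle u,y_t\rangle+\omega_{t,0,e}(y),\qquad z^e_t=\langle u+V_e,y_t\rangle+\omega_{t,1,e}(y),\qquad F_e(y)=H_{p_e}(s^e,z^e).$$

Let $\bar\ell(y;\boldsymbol\xi)$ be the average of $\Gamma_eF_e$ over $e=\{\xi_i,\xi_j\}$ with $i<j$. A term with $\xi_i=\xi_j$ counts as zero.

Finally, let $x=(x_1,\dots,x_M)\in(\mathbb R^{d'})^M$, and let $U_t\in\mathbb R^{d'\times D}$ have orthonormal columns. Define

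$$\pi(x_t)=\frac{x_t}{\sqrt{1+\|x_t\|^2/4}},\qquad y_t(x)=U_t^\top\pi(x_t),\qquad\ell(x;\boldsymbol\xi)=\bar\ell(y(x);\boldsymbol\xi)+\sum_t\varphi(\|x_t\|).$$

Here $\varphi$ is a fixed smooth function with $\varphi=0$ on $[0,2]$, $0\le\varphi'\le1$, and $\varphi'=1$ on $[8,\infty)$. The loss is infinitely differentiable, and $y(x)\in Y$.

### C.3 Regularity

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for $n$ large enough and all $U_t$ and $\theta_j$:*

1. *Assumption 1 holds with $L=C_0$, $\Delta=C_0M$ and $\sigma=\bar L=C_0\nu/b$.*
2. *If $|s_M(y(x))|\le1$, then $\|\nabla f(x)\|>\frac18$.*

*Proof.* Let $\phi_0(y)=\phi(s(y))$, and let $a,a'$ be unit vectors in $(\mathbb R^D)^M$. For each $e$, the $2M$ functions $\omega_{t,\iota,e}$ have value, gradient and Hessian at most $\eta/M$. Also $\|\nabla H_p\|_\infty\le C$. The chain rule and Lemma 2 therefore give

$$|\partial_a(F_e-\phi_0)|\le C(1+\|V_ea\|),\tag{2}$$

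$$|\partial_a\partial_{a'}F_e|\le C(1+\|V_ea\|)(1+\|V_ea'\|),\tag{3}$$

$$\big|\partial_aF_e-\partial_a[H_{p_e}(s(y),s(y))]\big|\le C(\eta+\|V_ey\|+\|V_ea\|).\tag{4}$$

Over the pairs of any set of $k$ samples, $\sum_e\|V_ea\|^2\le3(k\nu+\nu^2)$. Hence the average of $\|V_ea\|^2$ over a batch of distinct samples is at most $24(\nu/b)^2$. Taking $k=2n$ shows that a random pair has $\mathbb E\|V_ea\|^2=o(1)$, and so also $\mathbb E\|V_ey\|^2=o(1)$. Here $o(1)$ refers to $n\to\infty$, uniformly in $a$, $y$ and the thresholds.

Fix $y$. Near $y$ we have $\Gamma_e=1$ unless $e$ meets a set of at most $bQ\sum_j2^{K_j}$ samples. Batches that meet this set or repeat a sample have probability $o(1)$. The first two derivatives of $\Gamma_eF_e$ and $F_e$ are bounded independently of $n$. These batches therefore contribute $o(1)$ to every moment below.

Let $\bar f=\mathbb E\bar\ell$. Since the weight $p_e$ has mean one, (4) gives

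$$\|\nabla\bar f-\nabla\phi_0\|\le C\eta+o(1)\le\tfrac1{50}\tag{5}$$

for small $\eta$ and large $n$. Taking expectations in (3) gives $\|\nabla^2\bar f\|\le C$. Next, average (2) and (3) over a batch, apply Cauchy–Schwarz, and maximize over $a$ in (2) and over $a'$ in (3). This yields

$$\mathbb E\|\nabla\bar\ell-\nabla\phi_0\|^2\le C(\nu/b)^2,\qquad\mathbb E\|\nabla^2\bar\ell\,a\|^2\le C(\nu/b)^2\,\mathbb E(1+\|V_ea\|)^2+o(1)\le C(\nu/b)^2.$$

The map $x\mapsto y(x)$ is 1-Lipschitz and acts block by block. Its curvature adds to the Hessian a block-diagonal term of norm at most $C\max_t\|\nabla_{y_t}\bar\ell\|\le C(23+\|\nabla\bar\ell-\nabla\phi_0\|)$. The same holds with $\bar f$ in place of $\bar\ell$. The $\varphi$ term is nonnegative and has bounded Hessian, and $|\bar\ell|\le CM$. Integrating the Hessian bounds along segments proves the first claim.

For the second claim, take $t$ with $|s_t|\le1$ and $1\le|\partial_t\phi|\le23$. By (5), block $t$ of $\nabla f$ is within $\frac1{50}$ of

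$$\partial_t\phi\cdot\nabla\pi(x_t)U_tu+\varphi'(\|x_t\|)\,x_t/\|x_t\|.$$

With $\Lambda=1+\|x_t\|^2/4$, the matrix $\nabla\pi(x_t)$ has eigenvalue $\Lambda^{-3/2}$ along $x_t$ and $\Lambda^{-1/2}$ orthogonally to it.

- If $\|x_t\|\le2$, the displayed vector has norm at least $2^{-3/2}$.
- If $2<\|x_t\|\le8$, then $\|\pi(x_t)\|\ge\sqrt2$. Since $|s_t|\le1$, the part of $U_tu$ orthogonal to $x_t$ has norm at least $1/\sqrt2$. The displayed vector has norm at least $1/\sqrt{34}$.
- If $\|x_t\|>8$, its component along $x_t$ is at least $1-23\cdot17^{-3/2}>\frac12$.

As $1/\sqrt{34}-\frac1{50}>\frac18$, the claim follows. ∎

## D Proof of Theorem 5.2

Fix $n$ as in Lemma 3. Draw the $U_t$ and the thresholds $\theta_j$ independently and uniformly. Fix the algorithm's coins and its sequences of samples, and assume that it makes exactly $Q$ calls. Let $x^1,\dots,x^Q$ be the points of the calls, and let $x^{Q+1}=\hat x$. Put $y^q=y(x^q)$ and $\lambda_q=\mathrm{prog}_{1/8}(s(y^q))$.

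The *sharp oracle* answers call $q$ after replacing each $\chi_{j,S}$ by the constant $\mathbf 1[S=S_j(y^q)]$. Let $g^q_t\in\mathbb R^D$ be block $t$ of the resulting gradient of $\bar\ell$. Say that call $q$ *reveals* $(\iota,e)$ in block $t$ if:

- $e$ is a pair in its batch and is disjoint from every $S_j(y^q)$;
- $t\le\lambda_q+\iota$;
- $e$ is a cross pair if $\iota=1$.

Since $|\omega_{t,0,e}|\le\frac18$, we have $\mathrm{prog}_{1/4}(s^e)\le\lambda_q$ at $y^q$. By Lemma 2, $g^q_t$ is then a linear combination of the vectors

$$u+\iota V_e+\sum_j\kappa_jw_{(j,\iota,e,S_j(y^q))}\tag{6}$$

over those $(\iota,e)$ that call $q$ reveals in block $t$.

**Lemma 4.** *Let $\delta=\frac12\min_j\tau_j$, and let $d'$ be large enough. With probability at least $0.9$, the true run equals the run with the sharp oracle, and*

$$\mathrm{dist}\big(y^q_t,\ \mathrm{span}\{g^{q'}_t:q'<q\}\big)\le\delta\quad\text{for all }t\text{ and all }q\le Q+1.\tag{7}$$

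*Proof.* Consider the sharp run. Fix everything except $\theta_j$. Each answer depends on $\theta_j$ only through its position among at most $K_j$ numbers, namely the absolute values of the generation-$j$ tag coordinates that exceed $\tau_j$. There are thus at most $(K_j+1)^Q$ possible runs, and they contain at most $Q(K_j+1)^{Q+1}$ such numbers. The probability that $\theta_j$ is within $\delta_j$ of one of them is at most $1/(20J)$. If this happens for no $j$, the two oracles agree throughout the run. So the runs coincide with probability at least $0.95$.

Now fix the thresholds instead. The sharp run depends on $U_t$ only through the vectors $U_t^\top\pi(x^q_t)$ and $U_tg^q_t$. Condition on these vectors for all blocks and all calls before $q$. Let $Z$ be the span of $\pi(x^{q'}_t)$ and $U_tg^{q'}_t$ for $q'<q$. The conditional law of $U_t$ is invariant under rotations of $\mathbb R^{d'}$ that fix $Z$ pointwise, since they preserve both the uniform law and the observations.

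Let $a_q$ be the normalized component of $\pi(x^q_t)$ orthogonal to $Z$, or zero if there is none. Invariance gives $\mathbb E\|U_t^\top a_q\|^2\le D/(d'-2Q)$. Put $\zeta=\delta/3$. For large $d'$, Markov's inequality shows that with probability at least $0.95$ we have $\sum_q\|U_t^\top a_q\|^2\le\zeta^2$ in every block.

The $a_q$ are orthogonal, so on this event $\|U_t^\top a\|\le\zeta\|a\|$ for every $a$ in their span. By induction, $\pi(x^q_t)=U_tg+a$ for such an $a$ and some $g\in\mathrm{span}\{g^{q'}_t:q'<q\}$. Then

$$4\ge\|g\|^2+\|a\|^2-2\zeta\|g\|\|a\|\ge(1-\zeta^2)\|a\|^2.$$

Hence $\|a\|\le3$ and $\|y^q_t-g\|\le3\zeta=\delta$. ∎

From now on, assume the event of Lemma 4. By (6) and (7), every visible tag occurs in a vector revealed earlier. By induction, the unions that define the $S_j(y^q)$ contain only samples used in calls. They have at most $bQ$ elements and are never replaced by $\emptyset$.

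Let $X$ be any set of samples that meets every cross pair occurring in a call. For $0\le t\le M$, define

$$\mathcal F_t=\{S_j(y^q):\ 1\le q\le j\le J,\ \lambda_q\ge t\}.$$

**Lemma 5.** *Let $t\ge1$ and $S\in\mathcal F_t$. There are at least $\mu=\nu/10^4$ samples $\xi\in X\cap S$ for which some $S'\in\mathcal F_{t-1}$ satisfies $S'\subseteq S\setminus\{\xi\}$.*

*Proof.* Among all $(q,j)$ with $q\le j$, $\lambda_q\ge t$ and $S_j(y^q)\subseteq S$, choose one with the smallest $q$. Put $r=\lambda_q$. By (7), $\lambda_1=0$, so $j\ge q\ge2$.

Delete from $y^q_r$ all tag coordinates whose generation is not $j-1$. By (6) and (7), the result is within $\delta$ of a sum

$$\sum_\alpha a_\alpha\,(u+\iota V_e+\kappa_{j-1}w_\alpha).$$

The sum runs over at most $b^2Q$ distinct tags $\alpha=(j-1,\iota,e,S')$. For each of them, some call $q'<q$ reveals $(\iota,e)$ in block $r$ and has $S'=S_{j-1}(y^{q'})$.

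If $\alpha$ is not visible in block $r$ of $y^q$, then $\kappa_{j-1}|a_\alpha|\le4\tau_{j-1}$. Each vector in the sum has norm at most $2\nu$. By the choice of $\tau_{j-1}$, the invisible terms have total norm at most $\frac1{32}$. Since $\delta\le\frac1{32}$, the sum $\hat y$ of the visible terms satisfies

$$|\langle u,\hat y\rangle|>\tfrac1{16},\qquad\|\hat y\|\le3.$$

A visible tag has $S'\cup e\subseteq S_j(y^q)\subseteq S$ and $q'\le j-1$. If $\iota=0$, then $\lambda_{q'}\ge r\ge t$, and $(q',j-1)$ contradicts the minimality of $q$. So $\iota=1$. It follows that $e$ is a cross pair, $S'\cap e=\emptyset$ and $S'\in\mathcal F_{t-1}$.

Let $X'$ consist of the members of $X$ that lie in the pairs of these visible tags. Each has the property in the lemma, so it remains to bound $|X'|$. Let $a_e$ be the total coefficient of the visible tags with pair $e$. Then

$$\langle u,\hat y\rangle=\sum_ea_e,\qquad\langle v_\xi,\hat y\rangle=\sqrt\nu\sum_{e\ni\xi}a_e,\qquad\langle v_e,\hat y\rangle=\nu a_e.$$

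Every pair with $a_e\ne0$ meets $X'$. Inclusion–exclusion gives

$$\langle u,\hat y\rangle=\frac1{\sqrt\nu}\sum_{\xi\in X'}\langle v_\xi,\hat y\rangle-\frac1\nu\sum_{e\subseteq X'}\langle v_e,\hat y\rangle.$$

By Cauchy–Schwarz, $\frac1{16}<3\sqrt{|X'|/\nu}+3|X'|/\nu$. Hence $|X'|\ge\nu/10^4$. ∎

**Lemma 6.** *If $\|\nabla f(\hat x)\|\le\frac18$, then $|X|\ge m_*:=\mu M/(4k)$, where $k=\lceil2\log_2J\rceil$.*

*Proof.* Start from $S\in\mathcal F_t$ with $t\ge k$. Choose uniformly one of the samples given by Lemma 5, move to an associated set, and repeat for $k$ steps in total. There are at most $J^2\le2^k$ possible endpoints. So some $S'\in\mathcal F_{t-k}$, with $S'\subseteq S$, is reached with probability at least $2^{-k}$.

The sets decrease along the walk, and each step removes the chosen sample. To end at $S'$, all $k$ choices must lie in $X\cap(S\setminus S')$. Therefore

$$2^{-k}\le\big(|X\cap(S\setminus S')|/\mu\big)^k,$$

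which gives $|X\cap(S\setminus S')|\ge\mu/2$.

By Lemma 3, the hypothesis implies $\lambda_{Q+1}=M$, so $\mathcal F_M$ is nonempty. Iterating the argument gives $|X|\ge\lfloor M/k\rfloor\mu/2$. Lemma 5 also gives $|X|\ge\mu$. Together these prove the claim. ∎

*Proof of Theorem 5.2.* No worker draws from both $\mathcal A$ and $\mathcal B$. So the shared samples meet every cross pair in a call, and they can serve as $X$. Choose

$$M=\Big\lfloor\frac{L\Delta}{256C_0^2\epsilon^2}\Big\rfloor,\qquad\nu=b\min\Big\{\frac{\sigma}{16C_0\epsilon},\frac{\bar L}L\Big\}.$$

For small $c$, we have $M\ge1$ and $\nu\ge b$. Replace the loss by

$$\frac{256C_0\epsilon^2}{L}\,\ell\Big(\frac{Lx}{16C_0\epsilon};\boldsymbol\xi\Big).$$

Gradients are multiplied by $16\epsilon$ and Hessians by $L/C_0$. By Lemma 3, Assumption 1 holds with the required constants. By Lemmas 4 and 6, with probability at least $0.9$, either $\|\nabla f(\hat x)\|>2\epsilon$ or

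$$|X|\ge m_*\ge\frac{c\,b\rho L\Delta}{\epsilon^2\log Q}.$$

This holds for every value of the algorithm's coins and samples. By Fubini's theorem, some fixed choice of the $U_t$ and $\theta_j$ has the same guarantee. ∎

## E Proof of Theorem 5.3

Take the random instance of Appendix D. Give each of its $2n$ samples an independent uniform *name* in $\{0,1\}^B$. The names are the inputs of the network.

**The instance is a BN network.** The function $A(a)=a/\sqrt{a(1-a)+\varepsilon_0}$ is strictly increasing on $[0,1]$. In a channel with $i$ ones, BN maps a one to $A(1-i/b)$ and a zero to $-A(i/b)$. Either output determines $i$ modulo $b$. So every $z_j$ determines the *key* of its batch, defined as the sum of the names modulo $b$.

Regard batches as multisets, and call a batch *constant* if it repeats one sample $b$ times. Two different batches that are not both constant differ modulo $b$ in the multiplicity of some sample. Their keys then agree with probability at most $2^{-B}$. Call the naming *good* if no such keys agree. For large $B$, this has probability at least $0.99$.

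For a good naming, set $\ell_{\rm head}(x;z)=\ell(x;\boldsymbol\xi)$ if $z$ gives the key of a nonconstant batch $\boldsymbol\xi$. Call such an evaluation *valid*. For all other $z$, let the head be the loss of a constant batch, which is just the $\varphi$ term. This network has loss $\ell$, and each head evaluation amounts to one call.

Let $X$ be the set of samples that occur in a valid evaluation by a worker of the opposite group. By Appendix D, with probability at least $0.9$ for each good naming, either $\|\nabla f(\hat x)\|>2\epsilon$ or $|X|\ge m_*$.

**Using foreign samples costs bits.** A *discovery* of group $\mathcal A$ is a valid evaluation by that group containing a sample of $\mathcal B$ that occurred in none of its earlier valid evaluations. Define discoveries of group $\mathcal B$ symmetrically. Each discovery adds at most $b$ samples to $X$.

Suppose that the protocol writes at most $W$ bits. Fix all randomness except the names of $\mathcal B$. A good naming under which group $\mathcal A$ makes at least $k$ discoveries is determined by:

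1. the content of the blackboard;
2. the positions and the batches of the first $k$ discoveries;
3. the names of $\mathcal B$, omitting from each of these discoveries its first new sample in a fixed order.

To see this, replay group $\mathcal A$ from the blackboard up to its $k$-th discovery. An unlisted evaluation is either invalid or involves only samples of $\mathcal A$ and samples discovered earlier. These names are known, so comparing keys gives its answer. At a listed evaluation, only one name in the batch is missing. Its multiplicity lies between $1$ and $b-1$, so the key determines each of its bits.

There are thus at most $2^{W+1}(Q(2n)^b)^k\,2^{B(n-k)}$ such namings. For $B\ge2\log_2(Q(2n)^b)$, their probability is at most $2^{W+1-kB/2}$. The same holds for group $\mathcal B$.

Take $k=\lceil m_*/(2b)\rceil$ and $B\ge32$, and suppose that $W\le kB/4$. With probability at least $0.97$, the naming is good and both groups make fewer than $k$ discoveries. In that case $|X|<m_*$. Hence, with probability at least $0.87$, the naming is good and $\|\nabla f(\hat x)\|>2\epsilon$. Some fixed network then has $\mathbb E\|\nabla f(\hat x)\|>\epsilon$, a contradiction. Therefore

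$$W>\frac{kB}4\ge\frac{Bm_*}{8b}\ge\frac{cB\rho L\Delta}{\epsilon^2\log Q}.\qquad∎$$
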